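# An Elementary Proof of the Cost-Scaling Bound for Minimum-Cost Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a network with $n$ vertices, $m$ edges ($n-1\le m\le n^2$), real capacities, and integer costs of absolute value at most $C$. Goldberg and Tarjan showed that a minimum-cost circulation can be found in $O(\min(nm\log n,\ n^{5/3}m^{2/3},\ n^3)\log(nC))$ time, at unit cost per arithmetic operation. We give a short, self-contained proof. One deterministic algorithm achieves all three bounds, and also their later bound of $O(nm\log(2n^2/m)\log(nC))$. It is built from arrays, lists, and binary heaps, and it is analyzed by direct counting.

## 1 Introduction

The minimum-cost flow problem asks for the cheapest flow that respects given bounds on the edges of a network and is conserved at the vertices. Goldberg and Tarjan [9] solved it by successive approximation. They reduced it to $O(\log(nC))$ calls of a subroutine, each of which halves the error in the optimality conditions. The reduction is short. Most of the difficulty lies in making the subroutine fast, because it sends flow along the same long paths many times.

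Table 1 lists the closest earlier proofs and the tools they rely on. All of them allow real capacities, require integer costs, and charge unit time for arithmetic.

| # | Date | Source | Running time | Tools |
|---|---|---|---|---|
| 1 | 1987 | Goldberg and Tarjan [9] | $O(\min(nm\log n,n^{5/3}m^{2/3},n^3)\log(nC))$ | three blocking flow algorithms |
| 2 | 1989 | Goldberg and Tarjan [10] | $O(nm\log n\log(nC))$ | dynamic trees |
| 3 | 1990 | Goldberg and Tarjan [11] | $O(nm\log(2n^2/m)\log(nC))$ | dynamic trees of bounded size, finger search trees |
| 4 | 2027 | this paper | $O(nm\log(2n^2/m)\log(nC))$ | lists, binary heaps |

*Table 1: Proofs of cost-dependent bounds. The bound in rows 3 and 4 implies the others.*

Proof 1 takes its three terms from the blocking flow algorithm based on dynamic trees [15] and those of Galil [8] and Karzanov [12], each extended to acyclic networks. Proof 2 has a very short outer loop, but it gives only the first term. Proof 3 is the simplest proof of the whole bound that we know of. It rests on two kinds of search structure, each with its own amortized analysis.

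Other approaches do not give this bound. Double scaling [2] and the recent almost-linear and near-linear algorithms [5, 17] need integer capacities, and their running times depend on the size of the capacities. Orlin and Gong [13] avoid dynamic trees for the maximum flow problem.

In this paper we replace the tools in Table 1 by one construction, which we prove in full. The computation is divided into $O(n^2)$ *rounds* per call, each touching $O(m/n)$ vertices. We keep $O(\log(2n^2/m))$ levels of shortcuts, each shortcut spanning at most three from the level below. Shortcuts are made on demand and never rebalanced. Instead, each level is thrown away periodically, twice as often as the level below it. A round then costs $O(m/n)$ per level. The same count covers sparse and dense networks, and no potential function is needed.

The time bound is not new, and neither are Sections 3 and 4. They reprove what we need from [9], which builds on work of Bertsekas [4] and Tardos [16]. Processing vertices in topological order is Leiserson's wave method, described in [9]. Keeping a forest of usable edges, with capacities stored as differences, comes from [15], and shortcutting paths goes back to [8].

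Our levels resemble skip lists [14] and topology trees [7]. The schedule for discarding them follows Bentley and Saxe [3], and Eppstein [6] similarly contracts a tree to the part needed during an interval of time. Tree contraction is known to handle a batch of $k$ updates, given in advance, in $O(k\log(2n/k))$ expected work [1]. Our contribution is the simple on-line construction of Section 5 and its use in Section 6.

## 2 Definitions and Notation

We use the circulation form of the problem, as in [9]. The network has a vertex set $V$ of size $n\ge2$ and $m\ge n-1$ edges. It has no loops or parallel edges, so $m\le n^2$. The edges and their reversals are called *arcs*.

Each arc has a real capacity $u(v,w)$, with $u(v,w)+u(w,v)\ge0$. A lower bound $l$ on $(v,w)$ is expressed as $u(w,v)=-l$. Each arc also has an integer cost $c(v,w)=-c(w,v)$ of absolute value at most $C$, where $C\ge1$. Arithmetic operations and comparisons take unit time.

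A *pseudoflow* is a real function $f$ on the arcs with $f(v,w)=-f(w,v)\le u(v,w)$. The *balance* of $v$ is $b(v)=\sum_w f(w,v)$, and $v$ is *active* if $b(v)>0$. Balances sum to zero, so they all vanish when no vertex is active. In that case $f$ is a *circulation*. We seek a circulation minimizing $\frac12\sum c(v,w)f(v,w)$.

The *residual capacity* of an arc is $u(v,w)-f(v,w)$, and the arc is *residual* if this is positive. Given *prices* $p:V\to\mathbb R$, the *reduced cost* of an arc is
$$c_p(v,w)=c(v,w)-p(v)+p(w).$$
An arc is *admissible* if it is residual and has negative reduced cost.

## 3 Approximate Optimality and the Scaling Loop

In this section we reduce the problem to a subroutine. A pseudoflow is *$\epsilon$-optimal for $p$* if every residual arc has reduced cost at least $-\epsilon$.

**Lemma 3.1** *If $\epsilon<1/n$, a circulation $f$ that is $\epsilon$-optimal for some $p$ has minimum cost.*

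*Proof:* For any circulation $g$, the difference $g-f$ is a nonnegative combination of simple cycles of arcs on which $g>f$. These arcs are residual for $f$. The cost of such a cycle equals its reduced cost, which is at least $-n\epsilon>-1$. This cost is an integer, so it is nonnegative. ∎

The subroutine $\mathit{Refine}(q,\epsilon)$ returns a circulation $f$ and prices $p$ such that $f$ is $\epsilon$-optimal for $p$. It is allowed to fail only if no circulation is $2\epsilon$-optimal for $q$. Figure 1 shows how it is used.

```
Procedure Min-Cost;
   p ← 0;  ε ← C;
   repeat
      ε ← ε/2;
      (f, p) ← Refine(p, ε);  if this fails then return "infeasible";
   until ε < 1/n;
   return f.
```
*Figure 1: The scaling loop.*

**Theorem 3.2** *Min-Cost makes $O(\log(nC))$ calls to Refine. It returns a minimum-cost circulation or correctly reports that there is no circulation.*

*Proof:* Every circulation is $C$-optimal for zero prices. So if a circulation exists, the first call succeeds, and each call guarantees the success of the next. Lemma 3.1 applies after $\lfloor\log_2(nC)\rfloor+1$ calls. ∎

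## 4 The Generic Subroutine and Its Analysis

*Refine* starts with $p=q$. From each pair of opposite arcs it picks one with nonpositive reduced cost and sets its flow to its capacity. Now no arc is admissible. It also gives the vertices distinct *keys*. It then applies the following operations until no vertex is active.

- *Push.* Send flow from an active vertex $v$ along a path of admissible arcs. The amount is at most $b(v)$ and at most each residual capacity on the path.
- *Raise.* Take an active vertex $v$ with no admissible outgoing arc. Add $\epsilon$ to $p(v)$, and give $v$ a key larger than all others.

**Lemma 4.1** *The following hold throughout.*

*(a) The pseudoflow $f$ is $\epsilon$-optimal for $p$.*

*(b) Every admissible arc leads from a larger key to a smaller one.*

*(c) An arc can become admissible only when its tail is raised. Just after a vertex is raised, no admissible arc enters it.*

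*(d) A vertex with negative balance has never been raised.*

*Proof:* A push adds residual capacity only to reversals of admissible arcs, and these have positive reduced cost. Raising $v$ lowers the reduced costs of the residual arcs leaving $v$ from at least $0$ to at least $-\epsilon$. It lifts those of the residual arcs entering $v$ from at least $-\epsilon$ to at least $0$. Since $v$ gets the largest key, (a)–(c) follow by induction. For (d), only active vertices are raised, and a nonnegative balance never becomes negative. ∎

**Lemma 4.2** *If some circulation $g$ is $2\epsilon$-optimal for $q$, then no vertex is raised more than $3n$ times.*

*Proof:* Let $d(x)$ be the number of times $x$ has been raised, so that $p=q+\epsilon d$. If $g(x,y)>f(x,y)$, then $(x,y)$ is residual for $f$ and $(y,x)$ is residual for $g$. Hence
$$\epsilon\,(d(y)-d(x))=c_p(x,y)+c_q(y,x)\ge-3\epsilon,$$
so $d$ drops by at most 3 along such an arc.

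Let $v$ be active, and let $X$ be the set of vertices reachable from $v$ along such arcs. We have $f\ge g$ on the arcs leaving $X$, and $g$ sums to zero on them. So the balances in $X$ sum to at most zero, and some $w\in X$ has $b(w)<0$. Lemma 4.1(d) gives $d(w)=0$. Thus $d(v)\le3(n-1)$ whenever $v$ is active. ∎

We let *Refine* fail when a vertex is about to be raised for the $(3n+1)$st time. There are then at most $3n^2$ raises, and *Refine* meets its specification if it terminates. It remains to carry out the operations quickly.

## 5 Use of Shortcuts

In this section we show how to send flow along the paths of a changing forest. Let $F$ be a forest on $V$, initially without arcs, whose arcs point toward the roots and have real capacities. Fix an integer $k$ with $1\le k\le n$, and let $L=\lceil\log_2(n/k)\rceil$. We divide time into *rounds*, and arrange that within a round $F$ looks like a forest on $O(k)$ vertices.

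We keep sets $V=S_0\supseteq S_1\supseteq\dots\supseteq S_L$, initially empty except for $S_0$. The members of $S_j$ are the *$j$-stations*. There are three invariants.

**(I1)** Every $j$-station that is not a root has another $j$-station as an ancestor. The path to the nearest one is its *$j$-segment*. No two $j$-segments share an arc.

**(I2)** For $j\ge1$, every $j$-segment is the concatenation of at most three $(j-1)$-segments, its *parts*.

**(I3)** Every segment has a *value*. The capacity of an arc is the sum of the values of the segments, on all levels, that contain it. For $j\ge1$, the smallest value among the parts of a $j$-segment is zero.

A segment is stored as a record holding its ends, its value, its parts, and the segment of which it is a part, if any. A vertex is *covered at level $j$* if it is a $j$-station or lies on a $j$-segment. It is then covered at all lower levels too.

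By (I3), the value of an $L$-segment is the smallest capacity on it. We can find an arc of that capacity in $O(L+1)$ time by descending through parts of value zero. Subtracting $\delta$ from the value subtracts $\delta$ from every capacity on the segment.

We change segments in three ways, each taking constant time and preserving (I3).

- To *join* up to three consecutive segments into one on the next level, subtract their smallest value from each of them and give it to the new segment.
- To *dissolve* a segment that is not a part of another, add its value to each of its parts and discard it.
- To *split* any segment at a vertex between two of its parts, add its value to each part and join the parts on each side. The two new segments replace the old one as parts of the segment above, if there is one. The smaller of their values equals the old value.

The main operation, shown in Figure 2, makes a given vertex a station on every level.

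```
Procedure Expose(v);
   for j ← 1 to L do
      walk from v along (j−1)-segments, stopping at the first vertex x
         (possibly v) that is a root or is covered at level j;
      if x is interior to a j-segment then split that segment at x;
      join the segments walked in groups of three (the last may be smaller);
      add v, x, and the vertices between groups to S_j.
```
*Figure 2: Exposing a vertex.*

**Lemma 5.1** *Expose preserves (I1)–(I3). It spends constant time per level and per segment walked.*

*Proof:* We show by induction that after iteration $j$, the vertex $v$ is a $j$-station and levels $0,\dots,j$ satisfy the invariants. This holds for $j=0$. When iteration $j$ begins, the path $P$ from $v$ to its root is therefore a concatenation of $(j-1)$-segments. Let $x$ be the first vertex of $P$ covered at level $j$, or the root if there is none.

We claim that $x$ is a $(j-1)$-station, so that the walk cannot skip it. This is clear if $x$ is $v$, the root, or a $j$-station. Otherwise $x$ is interior to a $j$-segment. That segment and $P$ enter $x$ by different arcs, because the vertex before $x$ on $P$ is not covered at level $j$. Both arcs lie on $(j-1)$-segments. If $x$ were not a $(j-1)$-station, these two segments would share the arc leaving $x$, contrary to (I1).

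The stopping test takes constant time, since a $(j-1)$-station is covered at level $j$ exactly when it is in $S_j$ or its segment is a part of a $j$-segment. The vertices before $x$ on $P$ lie on no old $j$-segment, so (I1) is preserved at level $j$.

For (I2), an old $j$-segment has gained a fourth part only if iteration $j-1$ split one of its parts, at a vertex $y$. Then $y$ is covered at level $j$. The vertices before $y$ on $P$ were not covered at level $j-1$ when *Expose* began, so they are not covered at level $j$. Hence $x=y$, and the split at $x$ leaves at most three parts on each side. Joins and splits preserve (I3). ∎

To *link* an arc from a root to a vertex of another tree, expose both ends and add the arc as a segment on every level. Its value is its capacity on level $L$ and zero on the levels below. To *cut* an arc, expose both ends. The arc is then a segment on every level, so we add up these values to get its capacity and delete the segments. Both operations preserve the invariants.

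Finally, we discard old stations. At the start of round $t=0,1,2,\dots$, we *clear* every level $j\ge1$ such that $2^{L-j}$ divides $t$. Working down from level $L$, we dissolve all $j$-segments and empty $S_j$. A level is cleared only together with all higher levels, so the invariants are preserved.

**Lemma 5.2** *Suppose that each round has at most $3k$ exposures, counting two for each link or cut. Then $|S_L|\le18k$ at all times. The exposures, links, cuts, and clearings of $R$ rounds take $O((n+Rk)(L+1))$ time, including initialization.*

*Proof:* A *period* of level $j$ is the interval between two of its clearings. It contains at most $N_j=3k\,2^{L-j}$ exposures. We show by induction that $|S_j|\le6N_j$. For $j=0$ this holds because $n\le k\,2^L$.

Consider a period of level $j\ge1$. During it $S_{j-1}$ only grows, and has at most $6N_{j-1}=12N_j$ members. Each step of a walk in iteration $j$ leaves a $(j-1)$-station that was not covered at level $j$. That vertex becomes covered. It stays covered for the rest of the period, since a cut removes only a single arc between two stations. So these walks have at most $12N_j$ steps in all. An exposure adds at most two $j$-stations, plus one for every three steps. Hence
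$$|S_j|\le2N_j+12N_j/3=6N_j.$$

The same count shows that a period of level $j$, with its clearing, costs $O(N_j)$ time. This is $O(k)$ per round. Initialization and an unfinished last period cost $O(n)$ per level. Summing over the levels gives the bound. ∎

## 6 Implementation by Sweeps

We now implement *Refine*. The forest $F$ consists of arcs of the network, with their residual capacities as capacities. The flow on a forest arc and on its reversal is brought up to date when the arc is cut. All other flows, and all balances, are stored explicitly.

We keep a list of the active vertices and, for each vertex, a list of its children in $F$. Each vertex also has a fixed list of its outgoing arcs, with a pointer that starts at the beginning. After initialization, *Refine* repeats the procedure in Figure 3 until no vertex is active. It then cuts the remaining forest arcs, $k$ per round.

```
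Procedure Sweep;
   begin a new round;
   Q ← any k active vertices, or all of them if there are fewer;
   expose each vertex of Q;
   while Q ≠ ∅ and this sweep has made fewer than k links and cuts do
      v ← the vertex of Q with the largest key;
      if v is not a root then
         let σ be the L-segment of v, with last vertex w and value r;
         push δ = min(b(v), r) from v to w along σ;
         if δ = r then cut an arc of σ whose residual capacity is zero;
         if w is active then add w to Q;
         if v is not active then remove v from Q;
      else
         advance the pointer of v just past the next admissible arc;
         if there is such an arc then link it;
         else
            cut all forest arcs entering v, in new rounds of at most k cuts;
            raise v and reset its pointer;  return.
```
*Figure 3: A sweep. A push of $\delta=0$ does nothing.*

Every round has at most $3k$ exposures. Every member of $Q$ is an $L$-station, because stations are discarded only between rounds.

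**Lemma 6.1** *Every forest arc has negative reduced cost and leads to a smaller key. The links, pushes, and raises made by Sweep are legal.*

*Proof:* An arc is admissible when it is linked, and neither of its ends is raised while it is in $F$. With Lemma 4.1(b), this gives the first claim. So a link never closes a cycle, and a push of a positive amount uses only admissible arcs.

A root can test its arcs for admissibility in constant time each. If such an arc has negative reduced cost, then neither it nor its reversal is in $F$, so its flow is explicit.

An arc passed by the pointer of $v$ is either inadmissible or linked. A linked arc is cut only when it has no residual capacity or when its head is about to be raised. In both cases it ends up inadmissible. By Lemma 4.1(c), an inadmissible arc stays so until $v$ is raised. Thus a root whose pointer reaches the end of its list has no admissible outgoing arc. ∎

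**Lemma 6.2** *Refine makes $O(nm)$ pointer moves, links, and cuts. It has $O(n^2+nm/k)$ rounds.*

*Proof:* Each pointer runs through its list at most $3n+1$ times. Each link moves a pointer, and each cut undoes a link. This proves the first claim.

It follows that $O(nm/k)$ sweeps end by reaching the limit of $k$ links and cuts. At most $3n^2+1$ sweeps end in a raise or in failure. A sweep of either kind increases the number of active vertices by at most $k$, since a push that is not followed by a cut makes $v$ inactive.

Every other sweep ends with $Q$ empty. A vertex that becomes active enters $Q$, and only inactive vertices leave $Q$. So such a sweep lowers the number of active vertices by at least $k$, or to zero. These sweeps therefore outnumber those of the first two kinds by at most $n/k+1$.

The cuts made before raises and at the end take $O(n^2+nm/k)$ further rounds. ∎

**Lemma 6.3** *Apart from pointer moves and the work counted in Lemma 5.2, a sweep takes $O(k\log(2n/k))$ time, plus $O(n^2)$ time over all sweeps.*

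*Proof:* Flow moves only toward smaller keys. So the largest key in $Q$ never increases, and a vertex removed from $Q$ does not return during the sweep. Each iteration links, cuts, ends the sweep, or removes one of at most $18k$ stations from $Q$. Hence there are $O(k)$ iterations. Each makes $O(1)$ operations on $Q$ and at most one descent, which takes $O(L+1)=O(\log(2n/k))$ time.

We keep the keys in $\{1,\dots,2n\}$. They start as $1,\dots,n$, and a raise takes the next unused integer. After every $n$ raises we renumber them $1,\dots,n$ in the same order. This takes $O(n)$ time, and $O(n^2)$ in all.

To store $Q$, divide the range of keys into at most $k$ intervals of length at most $\lceil2n/k\rceil$, with a binary heap for each. A heap operation takes $O(\log(2n/k))$ time. The highest nonempty interval only moves down, so tracking it takes $O(k)$ time per sweep. ∎

**Theorem 6.4** *In a network with real capacities, integer costs of absolute value at most $C$, and $n-1\le m\le n^2$, a minimum-cost circulation can be found, or infeasibility detected, deterministically in $O(nm\log(2n^2/m)\log(nC))$ time, at unit cost per arithmetic operation.*

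*Proof:* By Lemmas 5.2 and 6.1–6.3, *Refine* meets its specification and runs in time
$$O\big((n^2k+nm)\log(2n/k)\big).$$
Take $k=\lceil m/n\rceil$. Then $k\le n$, $n^2k=O(nm)$, and $2n/k\le2n^2/m$. Now apply Theorem 3.2. ∎

**Corollary 6.5** *Under the same assumptions, the minimum-cost flow problem is solvable in $O(\min(nm\log n,\ n^{5/3}m^{2/3},\ n^3)\log(nC))$ time.*

*Proof:* Let $x=n^2/m$, so that $1\le x\le2n$. Then $\log(2x)=O(\min(\log n,\ x^{1/3},\ x))$. Also $nm\,x^{1/3}=n^{5/3}m^{2/3}$ and $nm\,x=n^3$. ∎

## 7 Remarks

The parameter $k$ interpolates between the two implementations of push and raise in [9]. With $k=n$ there are no shortcuts above level 0, and *Refine* is an $O(n^3)$ wave method. With $k=1$ the queue has constant size, the shortcuts do the work of dynamic trees, and *Refine* takes $O(nm\log n)$ time. Between these extremes, one choice of $k$ bounds both the number of levels and the size of the forest that a sweep sees. This is why the sizes of the trees never have to be limited or even known.

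We have treated only the sequential bound. The parallel and distributed results of [9] are not considered here.
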